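# Exponential stability and regions of convergence of an analog neural network for the LASSO problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The LASSO–LPNN of Wang, Lee, Feng and Leung is an analog network for minimizing $\|r-\Phi x\|^2$ subject to $\|x\|_1\le\eta$. Its optimal equilibria were known to be locally asymptotically stable under rank and nondegeneracy conditions. Assuming only that the optimal multiplier $\lambda^\star$ is positive, we prove that the set of optimal equilibria is locally exponentially stable for every $\Phi$. We then give nonlocal results for the same network. If $\lambda^\star>2\sqrt{\eta^2+\eta}$, every trajectory whose multiplier starts at or above $\lambda^\star$ converges exponentially to an optimal solution, whatever the initial hidden state. In the worst case this threshold is sharp up to a factor of 8. We also prove convergence from the zero state under either of two explicit conditions, one on the scale of the data and one on the mutual coherence, and we show that it can fail in general. Finally, with one rectifier added to the Lagrange neuron, the output converges to a solution for all data and all initial states, exponentially when $\lambda^\star>0$.

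**Keywords** Analog neural network · LPNN · LASSO · Exponential stability · Region of attraction

## 1 Introduction

Analog neural networks have been used for optimization since the 1980s [2]. The Lagrange programming neural network (LPNN) [3] treats smooth constrained problems by assigning neurons to both the variables and the multipliers. The local competition algorithm (LCA) [4] treats an $l_1$ penalty by passing hidden states through a soft threshold. Its convergence is studied in [5–7].

Wang, Lee, Feng and Leung [1] combined the two ideas for the $l_1$-constrained least absolute shrinkage and selection operator (LASSO) problem. Their network, the LASSO–LPNN, has $n$ variable neurons and one Lagrange neuron. They showed that an equilibrium with a positive multiplier is optimal and locally asymptotically stable [1, Theorems 3 and 4]. The stability proof uses linearization. It needs the active columns of $\Phi$ to be independent and no hidden state to lie on the threshold. It does not tell us from which initial states the network finds a solution.

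Related networks for basis pursuit and its noisy version appear in [8]. Global stability for basis pursuit was later obtained by changing the dynamics [9]; see also [10]. There is also a large theory of primal–dual flows [11–14]. In particular, Ozaslan, Patrinos and Jovanović [14] prove semi-global exponential stability for polyhedral problems without rank assumptions, for a sufficiently small dual gain. Their flow has additional states and would handle the $l_1$ ball through a projection or a reformulation.

None of these results applies to the LASSO–LPNN. Its multiplier can become negative, and then the Lagrangian need not be convex in $x$. This already happens at the start of a run from *rest*, that is, from the zero state. We know of no earlier nonlocal convergence theorem for this network.

Let $\lambda^\star$ be the optimal multiplier and let $R=2\sqrt{\eta^2+\eta}$. Results 1–3 below concern the unmodified network and assume $\lambda^\star>0$, as in [1].

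1. The set of optimal equilibria is locally exponentially stable for every $\Phi$, with an explicit exponent (Theorem 1).
2. If $\lambda^\star>R$, the network converges exponentially from the entire half-space $\lambda(0)\ge R^2/\lambda^\star$. For every $\eta$ and every $\lambda^\star\le R/8$, there are data for which it fails from states in this half-space's subset $\lambda(0)\ge\lambda^\star$ (which is contained in it whenever $\lambda^\star>R$). A stronger condition, which every instance meets after rescaling, gives the half-space $\lambda(0)\ge0$ (Theorem 2 and Example 1).
3. If the columns have unit norm and their coherence is small in terms of the solution, the network converges exponentially from rest. No lower bound on $\lambda^\star$ is needed (Theorem 3).
4. With a rectified multiplier, the output converges to a solution for all data and all initial states. The convergence is exponential if $\lambda^\star>0$ (Theorem 4).

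Several of our tools are known. The basic energy adds the usual quadratic multiplier term [11] to the Bregman distance of the linearized Bregman method [15]. Its logarithmic variant is modeled on the Volterra functions of population dynamics [16]. Cross terms and Hoffman's bound were used for other primal–dual flows in [13, 14]. Keeping a multiplier nonnegative is classical [11, 12], and a rectifier is used for this purpose in [17]. The main new step is the control of the unmodified network, whose multiplier is free to change sign.

Section 2 recalls the network. Section 3 describes its equilibria and two energy functions. Section 4 proves the convergence theorems, Section 5 gives two counterexamples, and Section 6 concludes.

## 2 Background on analog optimization

### 2.1 LASSO–LPNN

Let $\Phi\in\mathbb R^{m\times n}$, $r\in\mathbb R^m$ and $\eta>0$. We write $\|\cdot\|$ for the Euclidean or spectral norm. The problem is

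$$\min_x f(x)=\|r-\Phi x\|^2,\qquad\text{s.t. }\|x\|_1\le\eta. \tag{1}$$

Its solution set is $X^\star$ and its optimal value is $f^\star$. Put

$$g(x)=2\Phi^T(r-\Phi x),\qquad N=\|x\|_1-\eta .$$

The hidden state $u\in\mathbb R^n$ has output $x_i=\operatorname{sign}(u_i)\max(|u_i|-1,0)$. Neuron $i$ is *active* if $x_i\neq0$. With $s=u-x$, the network of [1] is

$$\dot u=g(x)-\lambda s,\qquad\dot\lambda=N. \tag{2}$$

The map $u\mapsto x$ is nonexpansive, and

$$s\in\partial\|x\|_1,\qquad\|s\|_\infty\le1,\qquad s^Tx=\|x\|_1,\qquad\nabla_u\tfrac12\|x\|^2=x. \tag{3}$$

Conversely, if $s\in\partial\|x\|_1$, then $u=x+s$ has output $x$. The vector field in (2) is locally Lipschitz with linear growth. Hence solutions are unique and exist for all time.

### 2.2 Standard tools

We use the following facts.

- *Hoffman's bound* [18]. If $C$ is a polyhedron and $X=\{x\in C:\Phi x=y\}$ is nonempty, there is $\theta>0$ with $\operatorname{dist}(x,X)\le\theta\|\Phi x-y\|$ for all $x\in C$.
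- *Barbalat's lemma* [19]. A uniformly continuous integrable function on $[0,\infty)$ tends to zero.
- *LaSalle's principle* [19]. If a $C^1$ function has nonpositive derivative along the flow on a compact positively invariant set, then trajectories in that set approach the largest invariant subset on which the derivative vanishes.

## 3 Equilibria and energy of the LASSO–LPNN

### 3.1 Properties of LASSO

**Assumption 1** No minimizer of $f$ over $\mathbb R^n$ satisfies $\|x\|_1\le\eta$.

This is equivalent to the existence of an equilibrium of (2) with $\lambda>0$, which is the hypothesis in [1, Theorem 4]. It is implied by the condition $\eta<\|\Phi^Tr\|/\|\Phi^T\Phi\|$ of [1, Theorem 2]. It is in force throughout Sections 3.1 and 4.1–4.3.

By strict convexity of the squared norm, all $z\in X^\star$ have the same image $y^\star=\Phi z$. Hence they share the vector $g(z)$, which is nonzero by Assumption 1. The Karush–Kuhn–Tucker (KKT) conditions then give

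$$\|z\|_1=\eta,\qquad g(z)=\lambda^\star s^\star,\qquad s^\star\in\partial\|z\|_1,\qquad\lambda^\star=\|g(z)\|_\infty>0,$$

with $\lambda^\star$ and $s^\star$ independent of $z$. Note that $s^\star=\Phi^Tp$, where $p=2(r-y^\star)/\lambda^\star$. Define

$$e=\Phi x-y^\star,\qquad G=\|x\|_1-x^Ts^\star\ge0,\qquad w=s-s^\star,\qquad\nu=\lambda-\lambda^\star .$$

Direct expansion gives

$$N=G+p^Te,\qquad f(x)+\lambda^\star N=f^\star+\|e\|^2+\lambda^\star G, \tag{4}$$

$$\dot u=-2\Phi^Te-\lambda w-\nu s^\star. \tag{5}$$

**Lemma 1** *We have $X^\star=\{x:e=0,\ G=0\}$. The equilibria with $\lambda>0$ form the compact convex set*

$$E=\{(z+s^\star,\lambda^\star):z\in X^\star\}.$$

*There is also an equilibrium with $\lambda<0$ whose output maximizes $f$ over the feasible set.*

*Proof* The first claim follows from (4) and the KKT conditions. For $\lambda>0$, the equilibrium equations are exactly the KKT conditions, which gives the second claim.

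Assumption 1 implies $\Phi\ne0$, so $f$ is not constant on the feasible ball. Let $z$ maximize $f$ there. Then $g(z)\neq0$, since otherwise $z$ would also minimize $f$. Thus $\|z\|_1=\eta$, and $-g(z)$ lies in the normal cone of the ball at $z$. This means $-g(z)=\kappa s^\circ$ with $\kappa>0$ and $s^\circ\in\partial\|z\|_1$. So $(z+s^\circ,-\kappa)$ is an equilibrium. □

In particular, under Assumption 1, the network (2) never finds a solution from *all* initial states.

### 3.2 Dynamics of the energy

Fix any equilibrium $(u^\circ,\lambda^\circ)$, with $\lambda^\circ$ of either sign. Let $z$ be its output, $S$ the support of $z$, and $s^\circ=u^\circ-z$. Put

$$\tau_i=\operatorname{sign}(z_i)s_i,\qquad H=\eta-z^Ts=\sum_{i\in S}|z_i|(1-\tau_i)\in[0,2\eta],\qquad G^\circ=\|x\|_1-x^Ts^\circ .$$

We use two energies:

$$V=\tfrac12\|x-z\|^2+H+\tfrac12(\lambda-\lambda^\circ)^2,$$

$$K=\tfrac12\|x-z\|^2+\sum_{i\in S}|z_i|\log\frac1{\tau_i}+\tfrac12(\lambda-\lambda^\circ)^2 .$$

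The second is defined where $\tau_i>0$ for all $i\in S$.

**Lemma 2** *Both energies are $C^1$ functions of $(u,\lambda)$. Along (2),*

$$\dot V=-2\|\Phi(x-z)\|^2-\lambda^\circ G^\circ-\lambda H, \tag{6}$$

$$\dot K=-2\|\Phi(x-z)\|^2-\lambda^\circ G^\circ-\sum_{i\in S}|z_i|\Big(\frac1{\tau_i}-1\Big)\operatorname{sign}(z_i)g_i(x). \tag{7}$$

*Proof* For any fixed vector $v$, (3) gives

$$\nabla_u\big(\tfrac12\|x-v\|^2-v^Ts\big)=x-v, \tag{8}$$

because the function differs from $\frac12\|x\|^2-v^Tu$ by a constant. Hence

$$\dot V=(x-z)^T(g(x)-\lambda s)+(\lambda-\lambda^\circ)N .$$

Substituting

$$g(x)=\lambda^\circ s^\circ-2\Phi^T\Phi(x-z),\qquad(x-z)^Ts^\circ=N-G^\circ,\qquad(x-z)^Ts=N+H$$

yields (6).

Next, $K-V=\sum_{i\in S}|z_i|(\tau_i-1-\log\tau_i)$. The derivative of $\tau-1-\log\tau$ vanishes at $\tau=1$, so $K$ is $C^1$. Where $\tau_i<1$ we have $\dot\tau_i=\operatorname{sign}(z_i)g_i-\lambda\tau_i$. Thus the terms of $\dot K-\dot V$ that contain $\lambda$ add up to $\lambda H$, and (7) follows. □

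The current multiplier $\lambda$ does not appear in (7). This will let us follow a trajectory through periods in which $\lambda<0$. For an equilibrium in $E$ we have $\Phi(x-z)=e$ and $G^\circ=G$.

## 4 Properties of the LASSO–LPNN

### 4.1 Exponential stability for every matrix

The set $\{x:G=0\}$ is a polyhedral cone. Let $\theta$ be a Hoffman constant for $X^\star$ in this cone, and let $L=\|\Phi\|$. Define

$$\alpha=\frac1{2\|p\|^2+4L^2},\qquad\delta=\min\Big\{\frac12,\frac{\alpha\lambda^\star}{8\|s^\star\|^2}\Big\},\qquad\rho=\min\Big\{\frac1{3\theta^2},\frac\alpha6,\frac{\delta\lambda^\star}{16}\Big\}.$$

We say that a trajectory *converges at rate $\rho$* if its distance from some point of $E$ is $O(\exp(-\rho t))$. The implied constant may depend on the trajectory, but $\rho$ depends only on the data.

Let $d$ be the distance from $(u,\lambda)$ to $E$. Let $d_0$ be the smallest of $1$, $\lambda^\star/2$, $\eta/\sqrt n$, and the numbers $1-|s_i^\star|$ with $|s_i^\star|<1$.

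**Theorem 1** *Under Assumption 1, if $d(0)<d_0\sqrt{2\delta/3}$, then*

$$d(t)\le\sqrt{3/(2\delta)}\;d(0)\exp(-\rho t)\qquad(t\ge0), \tag{9}$$

*and the trajectory converges at rate $\rho$. Every point of $E$ is Lyapunov stable. It is asymptotically stable if and only if (1) has a unique solution, and it is then exponentially stable.*

*Proof* We work in the region $d<d_0$. There $\lambda\ge\lambda^\star/2$. The active set $\Gamma$ is nonempty, because every $z\in X^\star$ has $\|z\|\ge\eta/\sqrt n$. A neuron with $|s_i^\star|<1$ is inactive, and a neuron with $|s_i^\star|=1$ has $s_i^\star u_i>0$. Consequently $w_i=0$ on $\Gamma$, $G=0$, and $N=p^Te$.

*Step 1: the energy at the nearest equilibrium.* Let $z$ be the projection of $u-s^\star=x+w$ onto $X^\star$. Let $\bar V$ and $H$ be the values of $V$ and $H$ for the equilibrium $(z+s^\star,\lambda^\star)$. Put

$$Y=\tfrac12\|u-s^\star\|^2-\tfrac12\|x\|^2=\tfrac12\|w\|^2+G,\qquad\nabla_uY=w. \tag{10}$$

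Expanding $\|x-z+w\|^2$ shows that $\bar V+Y=d^2/2$. The squared distance to a closed convex set is $C^1$, and its gradient is obtained by holding the nearest point fixed. So (6) applies to $\bar V$:

$$\dot{\bar V}\le-2\|e\|^2-\tfrac12\lambda^\star H. \tag{11}$$

Projections are nonexpansive, so $\|x-z\|\le\operatorname{dist}(x,X^\star)+\|w\|\le\theta\|e\|+\|w\|$. Therefore

$$\bar V\le\theta^2\|e\|^2+\|w\|^2+H+\tfrac12\nu^2. \tag{12}$$

*Step 2: the multiplier and the inactive neurons.* For almost every $t$, we have $\dot x_i=\dot u_i$ on $\Gamma$ and $\dot x_i=0$ off $\Gamma$. By (5),

$$\dot N=-2e^T\Phi_\Gamma s^\star_\Gamma-|\Gamma|\nu .$$

Since $\|\Phi_\Gamma s_\Gamma^\star\|\le L\sqrt{|\Gamma|}$ and $|\Gamma|\ge1$, Young's inequality gives

$$\frac d{dt}(\nu N)=N^2+\nu\dot N\le(\|p\|^2+2L^2)\|e\|^2-\tfrac12\nu^2. \tag{13}$$

Similarly, (5) and (10) give

$$\dot Y=-2e^T\Phi w-\lambda\|w\|^2-\nu w^Ts^\star\le-\frac{\lambda^\star}4\|w\|^2+\frac{8L^2\|e\|^2+2\|s^\star\|^2\nu^2}{\lambda^\star}. \tag{14}$$

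*Step 3: a strict Lyapunov function.* Let $F=\bar V+\alpha\nu N+\delta Y$. We have

$$\alpha|\nu N|\le\alpha\|p\|L\,|\nu|\,\|x-z\|\le\bar V/2,$$

and hence $\delta d^2/2\le F\le3d^2/4$. Adding (11), (13) and (14) with weights $1,\alpha,\delta$, and using $\|s^\star\|\ge1$, we obtain

$$\dot F\le-\|e\|^2-\tfrac12\lambda^\star H-\tfrac14\alpha\nu^2-\tfrac14\delta\lambda^\star\|w\|^2 .$$

On the other hand, (12) gives

$$F\le\tfrac32\theta^2\|e\|^2+\tfrac32H+\tfrac34\nu^2+2\|w\|^2 .$$

Thus $\dot F\le-2\rho F$ almost everywhere. This proves (9) as long as $d<d_0$, and (9) in turn prevents $d$ from reaching $d_0$.

The vector field is Lipschitz on this region and vanishes on $E$. So the speed is at most a constant times $d(t)$. By integration, the trajectory converges at rate $\rho$, and its length is $O(d(0))$. This gives Lyapunov stability of each point of $E$. If $E$ is a single point, (9) is exponential stability. Otherwise $E$ is convex with more than one point, so none of its points is isolated or asymptotically stable. □

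The next lemma supplies the passage from local to nonlocal convergence. Part (i) also covers the *rectified network*

$$\dot u=g(x)-\lambda_+s,\qquad\dot\lambda=N,\qquad\lambda_+=\max(\lambda,0). \tag{15}$$

**Lemma 3** *Fix $z\in X^\star$ with energy $V$, and let $\beta=\min_{i\in S}|z_i|$. A trajectory converges at rate $\rho$ in each of the following cases.*

*(i) It is a bounded solution of (2) or (15), and $\int_0^\infty(\|e\|^2+G)\,dt<\infty$.*

*(ii) It solves (2), and $\lambda(t)\ge0$ for all large $t$.*

*(iii) It solves (2), and $V<\frac12(\lambda^{\star2}+\beta^2)$ at some time. In this case $V$ is nonincreasing from then on.*

*Proof* (i) By Barbalat's lemma, $e\to0$ and $G\to0$. The $\omega$-limit set is compact and invariant. Take a trajectory in it, defined for all $t\in\mathbb R$. Along it $x\in X^\star$, so $\lambda$ is constant. Thus $\dot u=\lambda^\star s^\star-\bar\lambda s$, where $\bar\lambda$ is the constant $\lambda$ or $\lambda_+$. By (3),

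$$\frac d{dt}\tfrac12\|x\|^2=(\lambda^\star-\bar\lambda)\eta .$$

Boundedness forces $\bar\lambda=\lambda^\star$, and hence $\lambda=\lambda^\star$. Now (10) gives $\dot Y=-\lambda^\star\|w\|^2=-2\lambda^\star Y$. Since $Y$ is bounded on $\mathbb R$, it vanishes. So the limit set lies in $E$. Theorem 1 now applies, because (2) and (15) agree where $d<d_0$.

(ii) For large $t$, (6) gives

$$\dot V\le-2\|e\|^2-\lambda^\star G. \tag{16}$$

The sublevel sets of $V$ are bounded, so (i) applies.

(iii) If $\lambda H<0$, then $\lambda<0$ and $\tau_i<1$ for some $i\in S$. For this $i$ we have $\operatorname{sign}(z_i)x_i\le0$, so $\|x-z\|\ge\beta$. Hence $V>\frac12(\lambda^{\star2}+\beta^2)$. Therefore (16) holds throughout the stated sublevel set. That set is positively invariant, and (i) applies. □

### 4.2 Convergence from a half-space

Let $\hat x$ be any minimizer of $f$ over $\mathbb R^n$. Put

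$$\zeta=\|\hat x\|_1>\eta,\qquad\Delta=f^\star-f(\hat x)>0,\qquad P=(\eta+\zeta)^2+4\zeta .$$

Recall that $R^2=4\eta^2+4\eta$, so $P>R^2$.

**Theorem 2** *Let Assumption 1 hold, and let $u(0)\in\mathbb R^n$ be arbitrary.*

*(a) If $\lambda^\star>R$ and $\lambda(0)\ge R^2/\lambda^\star$, then $\lambda(t)>0$ for all $t\ge0$, and the trajectory of (2) converges at rate $\rho$. In particular, this holds when $\lambda^\star>R$ and either $\lambda(0)\ge R$ or $\lambda(0)\ge\lambda^\star$.*

*(b) If $2\lambda^\star\Delta>(\eta+\zeta)P$ and $\lambda(0)\ge0$, then the trajectory of (2) converges at rate $\rho$.*

*Proof* (a) The idea is that the multiplier can fall only while the output is feasible, and feasibility bounds the rest of the energy.

Let $c=R^2/\lambda^\star$. If $\lambda(t)\ge c$ for all $t$, use Lemma 3(ii). Otherwise let $t_0=\inf\{t:\lambda(t)<c\}$. Then $\lambda(t_0)=c$ and $\dot\lambda(t_0)\le0$, so $\|x(t_0)\|_1\le\eta$. At this time, for any $z\in X^\star$,

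$$\tfrac12\|x-z\|^2+H\le2\eta^2+2\eta=\tfrac12R^2 .$$

Since $c<R$, we also have

$$(\lambda^\star-c)^2=\lambda^{\star2}-2R^2+c^2<\lambda^{\star2}-R^2 .$$

Thus $V(t_0)<\lambda^{\star2}/2$. By Lemma 3(iii), the trajectory converges at rate $\rho$ and $V$ stays below $\lambda^{\star2}/2$. The latter implies $\lambda>0$.

(b) At $x=\hat x$ we have $\|e\|^2=\Delta$ by orthogonality. So (4) gives $2\Delta\le\lambda^\star(\zeta-\eta)$. Together with the hypothesis, this yields $\lambda^{\star2}>P>R^2$.

Put $a=P/\lambda^\star>R^2/\lambda^\star$. By (a), it suffices to show that a trajectory with $0\le\lambda(0)<a$ reaches $\lambda=a$. Define

$$W=\tfrac12\|x-\hat x\|^2+\zeta-\hat x^Ts+\tfrac12(\lambda-2\lambda^\star)^2\ \ge\ \tfrac12(\lambda-2\lambda^\star)^2 .$$

By (4),

$$(x-\hat x)^Tg(x)=-2\big(f(x)-f(\hat x)\big)\le-2\Delta+2\lambda^\star N .$$

Using (8), the terms containing $N$ cancel, and we obtain

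$$\dot W\le-2\Delta-\lambda(\eta-\hat x^Ts)\le-2\Delta+|\lambda|(\eta+\zeta).$$

On the strip $|\lambda|\le a$, the right-hand side is at most $-2\Delta+a(\eta+\zeta)<0$. Since $W\ge0$, the trajectory reaches $|\lambda|=a$ at some first time $t_1$.

Suppose that $\lambda(t_1)=-a$. Let $t_0<t_1$ be the last earlier time at which $\lambda=0$. Then $\dot\lambda(t_0)\le0$, so $\|x(t_0)\|_1\le\eta$ and

$$W(t_0)\le\tfrac12(\eta+\zeta)^2+2\zeta+2\lambda^{\star2}=\tfrac12P+2\lambda^{\star2}.$$

But $W(t_1)\ge\frac12(a+2\lambda^\star)^2\ge2P+2\lambda^{\star2}$. This contradicts the decrease of $W$. Hence $\lambda(t_1)=a$. □

The threshold in (a) does not involve the dimensions or the conditioning of $\Phi$. It can be checked from the data, for instance through

$$\lambda^\star\ge2\|\Phi^Tr\|_\infty-2\eta\max_j\|\Phi_j\|^2,$$

where $\Phi_j$ is the $j$th column.

Replacing $(\Phi,r)$ by $(c\Phi,cr)$ leaves $X^\star$ and $\zeta$ unchanged, and multiplies $\lambda^\star$ and $\Delta$ by $c^2$. This gives the following consequence.

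**Corollary 1** *Under Assumption 1, let $c^4>(\eta+\zeta)P/(2\lambda^\star\Delta)$. The network (2) built from $(c\Phi,cr,\eta)$ converges exponentially to a solution of (1) from every state with $\lambda(0)\ge0$, including rest.*

### 4.3 Convergence from rest for incoherent matrices

When the noise is low, $\lambda^\star$ is typically small, and Theorem 2 requires rescaling. The next result needs none.

Suppose that the columns of $\Phi$ have unit norm, and let $\mu=\max_{i\ne j}|\Phi_i^T\Phi_j|$. Fix $z\in X^\star$ with support $S$. Let $k=|S|$ and $\beta=\min_{i\in S}|z_i|$, and define $A>0$ by

$$A^2=\|z\|^2+2\lambda^{\star2}+2\eta\log\frac{2\eta}\beta+4\eta\log\Big(1+\frac\eta{\beta^2}\Big).$$

**Theorem 3** *Let Assumption 1 hold, let the columns have unit norm, and suppose that*

$$\mu A\,(\sqrt k+\beta+\lambda^\star)\le\beta/32. \tag{17}$$

*Then the trajectory of (2) from $u(0)=0$, $\lambda(0)=0$ converges at rate $\rho$.*

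For example, suppose that the nonzero $|z_i|$ lie between two fixed positive constants and that $\lambda^\star$ is bounded above. Then (17) holds when $\mu\le c/(k\sqrt{\log2k})$, with $c>0$ depending only on these bounds.

*Proof* We show that the neurons in $S$ stay ahead of all the others. This gives the last term of (7) the right sign.

By changing signs of columns and hidden states, we may assume $z_i>0$ on $S$. Put $h=x-z$ and $q=8\mu A$. Since $\eta\le\sqrt kA$, (17) gives

$$\mu\eta\le\mu\sqrt kA\le\frac\beta{32},\qquad q\le\frac14,\qquad q\le\frac\beta4,\qquad q\lambda^\star\le\frac\beta4. \tag{18}$$

As $\exp(q)\le1+2q\le3/2$, it follows that

$$\exp(q)\,(\lambda^\star+\beta/16)\le\lambda^\star+19\beta/32. \tag{19}$$

For every index $l$, the definition of $\mu$ gives

$$|g_l(x)-\lambda^\star s_l^\star+2h_l|\le2\mu\|h\|_1. \tag{20}$$

*Step 1: the initial phase.* Let $b=g(0)$ and $M=\|b\|_\infty\le\lambda^\star+2\eta$. By (18) and (20),

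$$b_i\ge\lambda^\star+31\beta/16\quad(i\in S),\qquad|b_j|\le\lambda^\star+\beta/16\quad(j\notin S). \tag{21}$$

Until the first time $t_1$ at which $\|u\|_\infty=1$, we have

$$x=0,\qquad\lambda=-\eta t,\qquad u(t)=b\int_0^t\exp\big(\eta(t^2-v^2)/2\big)\,dv .$$

Thus $t_1$ is finite and $u(t_1)=b/M$. Put $\gamma=\eta t_1^2/2$. Inserting the factor $v/t_1\le1$ into the integral gives

$$\frac1M\ge\frac{\exp(\gamma)-1}{\eta t_1}.$$

Squaring and using $\exp(\gamma)-1\ge\gamma$, we get $\exp(\gamma)-1\le2\eta/M^2\le\eta/\beta^2$. Hence

$$(\eta t_1)^2=2\eta\gamma\le2\eta\log(1+\eta/\beta^2).$$

Also $M/b_i<2\eta/\beta$ on $S$. Therefore the energy $K$ of the equilibrium $(z+s^\star,\lambda^\star)$ satisfies

$$2K(t_1)=\|z\|^2+2\sum_{i\in S}z_i\log\frac M{b_i}+(\lambda^\star+\eta t_1)^2<A^2 .$$

*Step 2: the barriers.* Define $\psi(v)=\log v$ for $0<v\le1$, $\psi(v)=v-1$ for $v\ge1$, and $\psi(0)=-\infty$. This function is increasing and $C^1$ on $(0,\infty)$, with $\psi'(v)=1/\min(v,1)$. For $i\in S$ and $j\notin S$, put

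$$B_{ij}=\psi(u_i)-\psi(|u_j|)-4\mu(A-\nu).$$

Whenever $2K\le A^2$, we have $\|h\|\le A$ and $0\le4\mu(A-\nu)\le q$. By (19) and (21), $b_i>\exp(q)|b_j|$. So all $B_{ij}(t_1)>0$.

Let $[t_1,t_2)$ be the maximal interval on which $u_i>0$ for all $i\in S$, $2K<A^2$, and all $B_{ij}>0$. Suppose that at some time in this interval a neuron $i\in S$ is inactive. Then $\psi(u_i)\le0$, so all neurons outside $S$ are inactive. Hence $\|h\|_1\le\sqrt kA$, and (20) gives $g_i\ge2\beta-\beta/16>0$. By (7),

$$\dot K\le-2\|e\|^2-\lambda^\star G\qquad\text{on }[t_1,t_2). \tag{22}$$

*Step 3: the barriers are never reached.* Suppose that $t_2<\infty$. By (22), $K$ stays at most $K(t_1)$, which also keeps the $u_i$, $i\in S$, away from zero. So some $B_{ij}(t_2)=0$. At this time $u_j\neq0$ and $\dot B_{ij}\le0$. Moreover,

$$\ell:=\psi(u_i)-\psi(|u_j|)\in[0,q],$$

and $j$ maximizes $|u_j|$ outside $S$. The terms containing $\lambda$ cancel in $\dot B_{ij}$, leaving

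$$\dot B_{ij}=\frac{g_i}{s_i}-\frac{\operatorname{sign}(u_j)g_j}{|s_j|}+4\mu N .$$

If $|u_j|\ge1$, then $s_i=|s_j|=1$ and $x_i-|x_j|=\ell$. Using (20) and $\|h\|_1\le N+2\eta$, we find

$$\dot B_{ij}\ge2\beta-2q-4\mu(N+2\eta)+4\mu N=2\beta-2q-8\mu\eta>0 .$$

If $|u_j|<1$, all neurons outside $S$ are inactive, so $\mu\|h\|_1\le\beta/32$. Also $x_i\le\ell\le q$. Since $\log s_i\le\psi(u_i)$, we have $s_i/|s_j|\le\exp(q)$. Using $N\ge-\eta$ and (18)–(20), we find

$$s_i\dot B_{ij}\ge\Big(\lambda^\star+2\beta-2q-\frac\beta{16}\Big)-\exp(q)\Big(\lambda^\star+\frac\beta{16}\Big)-4\mu\eta\ge\frac{23\beta}{32}>0 .$$

Both cases contradict $\dot B_{ij}\le0$. Hence $t_2=\infty$. By (22), the trajectory is bounded and $\|e\|^2+G$ is integrable. Lemma 3(i) completes the proof. □

### 4.4 The rectified network

The network (15) has the same neurons and connections as (2). Only the output of the Lagrange neuron is changed. Here we drop Assumption 1.

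**Theorem 4** *For every $\Phi$, $r$, $\eta>0$ and every initial state, the output $x(t)$ of (15) converges to a solution of (1). Under Assumption 1, the whole state converges at rate $\rho$.*

*Proof* First let Assumption 1 hold. For $z\in X^\star$, put

$$V^+=\tfrac12\|x-z\|^2+H+\tfrac12\lambda_+^2-\lambda^\star\lambda+\tfrac12\lambda^{\star2}.$$

This function is nonnegative and $C^1$, and its sublevel sets are bounded. The calculation in Lemma 2 gives

$$\dot V^+=-2\|e\|^2-\lambda^\star G-\lambda_+H\le-2\|e\|^2-\lambda^\star G .$$

So Lemma 3(i) applies.

Now suppose that Assumption 1 fails. Then $X^\star=\{z:\Phi z=y^\star,\ \|z\|_1\le\eta\}$, where $y^\star$ is the projection of $r$ onto the range of $\Phi$. With $e=\Phi x-y^\star$ we have $g(x)=-2\Phi^Te$. For each $z\in X^\star$, put

$$V_z=\tfrac12\|x-z\|^2+\|z\|_1-z^Ts+\tfrac12\lambda_+^2\ge0 .$$

By (8),

$$\dot V_z=-2\|e\|^2-\lambda_+(\eta-z^Ts)\le-2\|e\|^2 .$$

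Hence $x$, $\lambda_+$ and $\dot u$ are bounded, and Barbalat's lemma gives $e\to0$.

We claim that there are times $t_l\to\infty$ with $\lambda_+(t_l)\to0$ and $\limsup_l\|x(t_l)\|_1\le\eta$. Otherwise there is $\varepsilon>0$ such that, at all large times, $\lambda\ge\varepsilon$ or $N\ge\varepsilon$. Then $\dot\lambda\ge\varepsilon$ whenever $\lambda<\varepsilon$, so eventually $\lambda\ge\varepsilon$. Since $g(x)\to0$, for large $t$ we get

$$\frac d{dt}\big(\tfrac12\|x\|^2+\tfrac12\lambda^2\big)=x^Tg(x)-\lambda\eta\le-\tfrac12\varepsilon\eta ,$$

which is impossible. This proves the claim.

Along a subsequence, $x(t_l)\to z\in X^\star$. Since $s(t_l)^Tx(t_l)=\|x(t_l)\|_1$, it follows that $V_z(t_l)\to0$. As $V_z$ is nonincreasing, $x(t)\to z$. □

## 5 Examples

The following exact examples show that the unmodified network does need conditions on the data.

**Example 1 (the threshold is sharp up to a factor of 8)** Take any $\eta>0$ and any $0<\lambda^\star\le R/8$. Let $m=n=1$, $\Phi=\phi=\sqrt{\lambda^\star/(4\eta)}$ and $r=3\eta\phi$. Then

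$$g(x)=\frac{\lambda^\star}{2\eta}(3\eta-x).$$

The solution is $x=\eta$, with multiplier $\lambda^\star$. The condition of [1, Theorem 2] holds.

The point $(u,\lambda)=(-\eta-1,-2\lambda^\star)$ is also an equilibrium, with output $z=-\eta$. Consider its energy $K$ on $u\le-3/4$, where $G^\circ=0$. By (7),

$$\dot K=\begin{cases}-2\phi^2(x+\eta)^2,&u\le-1,\\[2pt]\frac12\lambda^\star\eta\,\big(3/|u|-4\big),&-1<u\le-3/4.\end{cases}$$

Thus $\dot K\le0$ there. On the boundary $u=-3/4$ we have $K\ge\frac12\eta^2+\eta\log\frac43$.

Start the network at $u(0)=-\eta-1$, $\lambda(0)=\lambda^\star$. Then

$$K(0)=\tfrac92\lambda^{\star2}\le\tfrac9{32}(\eta^2+\eta)<\tfrac12\eta^2+\eta\log\tfrac43,$$

because $\log\frac43>0.287>\frac9{32}$. So the trajectory remains in a compact subset of $u<-3/4$. In this region $\dot K=0$ only at $x=-\eta$. By LaSalle's principle, $x(t)\to-\eta$, the worst feasible point. The same holds for all nearby initial states.

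Let $\Lambda(\eta)$ be the infimum of the numbers $\Lambda$ with the following property: for all data with $\lambda^\star>\Lambda$, every trajectory with $\lambda(0)\ge\lambda^\star$ converges to a point of $E$. Theorem 2(a) and this example give

$$\tfrac14\sqrt{\eta^2+\eta}\ \le\ \Lambda(\eta)\ \le\ 2\sqrt{\eta^2+\eta}\qquad\text{for every }\eta>0 .$$

**Example 2 (failure from rest)** Let

$$\Phi=\begin{pmatrix}1&1\\4\varepsilon&2\varepsilon\end{pmatrix},\qquad r=\begin{pmatrix}1\\6\varepsilon\end{pmatrix},\qquad\eta=2 .$$

For $\varepsilon>0$, the matrix is invertible and $\hat x=(2,-1)^T$, so Assumption 1 holds. Moreover, $f^\star\le f(1,0)=4\varepsilon^2$. For every $\varepsilon\ge0$, the point $u^\circ=(2,2)^T$, $\lambda^\circ=-2$ is an equilibrium. Its output $z=(1,1)^T$ has $f(z)=1$.

Let $\mathcal B$ be the open unit ball around this equilibrium. On $\mathcal B$ we have $H=G^\circ=0$, and $V$ is half the squared distance to the center. By (6), $\dot V=-2\|\Phi(x-z)\|^2$ there. So for $\varepsilon>0$, LaSalle's principle shows that every trajectory entering $\mathcal B$ converges to the center.

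Now let $\varepsilon=0$ and start from rest. By symmetry $u_1=u_2$. Since $\dot u_1=2$ whenever $u_1=0$, we have $u_1>0$ for $t>0$. Hence $G^\circ=0$, and $g_1=g_2=2$ whenever the neurons are inactive. By (7), $\dot K\le-8(x_1-1)^2$. The sublevel sets of $K$ are compact in the half-plane $u_1=u_2>0$. By LaSalle's principle, the trajectory tends to $(u^\circ,\lambda^\circ)$, so it enters $\mathcal B$ in finite time.

By continuous dependence on $\varepsilon$, the trajectory from rest also enters $\mathcal B$ for all sufficiently small $\varepsilon>0$. The network then settles at objective value $1$, although the optimal value is at most $4\varepsilon^2$.

## 6 Concluding remark

When $\lambda^\star>0$, the optimal equilibria of the LASSO–LPNN form a locally exponentially stable set for every measurement matrix. Beyond the local regime, $\lambda^\star$ of order $\sqrt{\eta^2+\eta}$ is the worst-case threshold for convergence from all states with $\lambda(0)\ge\lambda^\star$. Convergence from rest holds after sufficient rescaling or under the coherence condition (17), but not in general. One rectifier removes every restriction on the data and the initial state for convergence of the output.

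Three questions remain open. We do not know the exact value of $\Lambda(\eta)$. We give no rate for the rectified network when $\lambda^\star=0$. Finally, (17) is restrictive, and we do not claim that it covers the experiments in [1]. It would be useful to prove convergence of the unscaled network from rest under a restricted isometry condition.
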